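# How far can a rearrangement replace bandwidth selection in inverse regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

An increasing regression function can be estimated by sorting the values of a linear pilot estimator. We ask whether the sorting can also select the bandwidth. We consider inverse regression with Gaussian errors and a convolution operator which is ordinary smooth of order $\beta\ge0$ and satisfies a tail condition. The loss is the $L^1$-distance on an interval where the slope is bounded away from zero, and the Hölder smoothness is only known to lie in $[p,q]$, $p\ge2$. Let
$$\Delta=\frac{2p+2\beta+1}{6p+2\beta+1}.$$
If $q-p>\Delta$, every rearranged linear estimator loses a power of the effective sample size at some smoothness in $[p,q]$. For $\beta\le3p+1/2$ this threshold is sharp. If $q-p<\Delta$, we construct deterministic weights for which the rearranged estimator attains all the minimax rates in $[p,q]$ simultaneously, without logarithmic factors. No linear estimator does this for any $q>p$.

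*Key words:* Adaptive estimation, deconvolution, increasing rearrangements, linear estimators, lower bounds, monotonicity

## 1 Introduction

Suppose that we observe
$$Y_k=(K\theta)(z_k)+\varepsilon_k,\qquad z_k=k/N,\quad k=-n,\dots,n,\tag{1}$$
where $K\theta=\Psi*\theta$ is a known convolution, $a_n\to0$, and $N=na_n\to\infty$ is the effective sample size. The function $\theta$ is known to increase on $[0,1]$. Birke and Bissantz (2007) estimate it there by the smoothed increasing rearrangement of a deconvolution kernel estimator. Under conditions on the bandwidths they obtain the same pointwise normal limit as for the kernel estimator itself. Their Remark 1 extends this, under conditions on the weights, to general pilot estimators
$$\hat g(v)=\sum_{k=-n}^nY_kw_k(v),\qquad v\in[0,1],\tag{2}$$
with deterministic $w_k$. Their simulations point to a benefit which these theorems do not capture: after rearrangement the choice of the bandwidth is less critical.

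We determine how far this benefit can be pushed within the class (2). Its strongest form would be adaptivity, that is, one set of weights whose rearrangement is rate optimal for a whole interval $[p,q]$ of smoothness indices. This may seem impossible, since the weights do not depend on the data and the only nonlinear operation is a single sort. We show that it is possible if the interval is short enough. For Gaussian errors, $L^1$-loss, slopes bounded away from zero, $p\ge2$ and $\beta\le3p+1/2$, the critical length is the number $\Delta$ in the abstract. Starting from $p=2$, sorting can adapt to an additional $5/13$ of a derivative in direct regression. For the Laplace convolution in the simulations of Birke and Bissantz (2007) the figure is $9/17$.

Earlier work mostly compares the rearrangement with a given pilot. Dette, Neumeyer and Pilz (2006) prove first order equivalence in direct regression. Chernozhukov, Fernández-Val and Galichon (2009) show that rearranging never increases an $L^r$-error, so that an adaptive pilot remains adaptive. Anevski and Fougères (2019) derive limits which are rearrangements of Gaussian processes with drift. Dette, Kroll and Volgushev (2026) find that a rearranged histogram of the uniform density, after an additional centering, fluctuates at a rate which does not depend on the number of cells. We know of no earlier result in which a rearrangement creates adaptivity to smoothness, or which limits such adaptivity for all linear pilots.

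Our construction imitates blockwise shrinkage, which goes back to Efromovich and Pinsker (1984); see Cai (1999) and, for inverse problems, Cavalier and Tsybakov (2002). The distribution function of (2) is a mixture of threshold functions of linear forms in the data, like the networks of Barron (1993). Here the mixture must be positive and must serve all thresholds at once. The lower bound exploits these two restrictions.

Section 2 contains the assumptions. The lower bounds are stated in section 3 and the adaptive estimator is constructed in section 4. All proofs are collected in the appendix.

## 2 Rearranged linear estimators

The increasing rearrangement $g^\uparrow$ of a measurable $g:[0,1]\to\mathbb R$ is the quantile function of $g(V)$, where $V$ is uniform on $[0,1]$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and integrals in $v$ or $x$ refer to $[0,1]$ unless indicated otherwise. If $\theta$ increases on $[0,1]$, the Kantorovich–Rubinstein formula (Villani, 2003) gives
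$$\|g^\uparrow-\theta\|_1=\sup_\chi\Big|\int\chi(g)-\int\chi(\theta)\Big|,\tag{3}$$
where the supremum runs over all 1-Lipschitz $\chi:\mathbb R\to\mathbb R$, or equivalently over the smooth ones.

We call (2), with arbitrary measurable weights, a *linear pilot*. An *affine pilot* is a linear pilot plus a deterministic function. The smoothed rearrangement of Birke and Bissantz (2007) is the quantile function of $\hat g(V)-h_dW$, with a deterministic $h_d$ and an independent variable $W$ of known density. The pair $(V,W)$ can be generated from one uniform variable. Hence smoothed rearrangements are rearrangements of affine pilots.

Throughout, the $\varepsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\Psi$ is a finite signed measure. We write $\Phi_u(\omega)=\int_{\mathbb R}e^{i\omega x}u(x)dx$ for Fourier transforms and assume that, for some $\beta\ge0$ and $c,C>0$,
$$c(1+|\omega|)^{-\beta}\le|\Phi_\Psi(\omega)|\le C(1+|\omega|)^{-\beta},\qquad |\Psi|\big(\{y:|y|>1/a_n-2\}\big)=O(1/N).\tag{4}$$
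This covers direct regression ($\beta=0$), and the density $\frac32e^{-3|t|}$ ($\beta=2$) if $1/a_n\ge\log n$.

Fix $2\le p<q$. For $\alpha\in[p,q]$ and $l=\lceil\alpha\rceil-1$, let $\|\theta\|_{(\alpha)}$ be the maximum of the supremum norms of $\theta,\dots,\theta^{(l)}$ and the Hölder constant of order $\alpha-l$ of $\theta^{(l)}$. Put
$$\Theta_\alpha=\{\theta:\ \operatorname{supp}\theta\subset[-1,2],\ \|\theta\|_{(\alpha)}\le L,\ \theta'\ge1/2\text{ on }[0,1]\}.$$
We fix a smooth $\theta_0$ supported in $[-1,2]$ with $\theta_0(x)=x$ on $[0,1]$, and assume $L\ge2\|\theta_0\|_{(\alpha)}$ for all $\alpha\in[p,q]$. The maximal risk of an estimator $\tilde\theta$ is
$$\mathcal R_\alpha(\tilde\theta)=\sup_{\theta\in\Theta_\alpha}E\|\tilde\theta-\theta\|_1.$$

Let $\mathcal K$ be a kernel whose Fourier transform is smooth, real and even, equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The deconvolution kernel estimator is
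$$\hat\theta_h(x)=\frac1{2\pi}\int_{\mathbb R}e^{-i\omega x}\Phi_{\mathcal K}(h\omega)\frac{\hat Y(\omega)}{\Phi_\Psi(\omega)}d\omega,\qquad\hat Y(\omega)=\frac1N\sum_{k=-n}^nY_ke^{i\omega z_k}.\tag{5}$$
We use the abbreviations
$$\gamma=2\beta+1,\qquad s(h)=(Nh^\gamma)^{-1/2},\qquad h_\alpha=N^{-1/(2\alpha+\gamma)},\qquad\rho_\alpha=h_\alpha^\alpha=s(h_\alpha).$$
Here $s(h)$ is the noise level of $\hat\theta_h$, and $\rho_\alpha$ is the usual minimax rate (cf. Fan, 1991), attained by $\hat\theta_{h_\alpha}$. A sequence of estimators is *adaptive on $[p,q]$* if $\sup_{p\le\alpha\le q}\mathcal R_\alpha/\rho_\alpha$ stays bounded as $n\to\infty$.

## 3 Lower bounds

All statements are made under the assumptions of section 2. We first record that two obvious candidates do not adapt at all. Part (a) is a version of a familiar fact and is included for comparison.

**Theorem 1** *For any $2\le p<q$ there is a $\delta>0$ such that, for all large $n$,*
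$$\max\{\mathcal R_p(\tilde\theta)/\rho_p,\ \mathcal R_q(\tilde\theta)/\rho_q\}\ge N^\delta$$
*whenever $\tilde\theta$ is (a) an affine pilot, or (b) the rearrangement, smoothed or not, of (5) with a deterministic bandwidth in $[N^{-1/\gamma},1]$.*

The lower limit in (b) only says that the noise level of the pilot is at most 1. The next theorem places no restriction on the pilot, which need not be continuous or consistent.

**Theorem 2** *Let $\beta\ge0$, $p\ge2$ and*
$$q-p>\Delta=\frac{2p+2\beta+1}{6p+2\beta+1}.$$
*Then there is a $\delta>0$ such that, for all large $n$ and every affine pilot $\hat g$,*
$$\sup_{p\le\alpha\le q}\mathcal R_\alpha(\hat g^\uparrow)/\rho_\alpha\ge N^\delta.$$

**Remark 1** Since $\Delta<1$, no rearranged linear estimator adapts over one full derivative. Both theorems remain true for $L^r$-loss, $1\le r\le\infty$, because these losses dominate the $L^1$-loss.

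## 4 An adaptive increasing estimator

We now assume that
$$0<q-p<\frac{2p+2\beta+1}{\max\{6p+2\beta+1,\ 4\beta\}}.\tag{6}$$
For $q>p$ this is equivalent to the positivity of
$$\eta=\frac12\min\Big\{\frac{2p+1}{2p+\gamma}-\frac{2q}{2q+\gamma},\ \ \frac{3p+1-q}{2q+\gamma}-\frac{2p}{2p+\gamma}\Big\}.\tag{7}$$

The idea is as follows. We start from the estimator for the lowest smoothness and split it into frequency bands. For each band we reserve a small set of arguments $v$. On this set we subtract a large multiple of the band, so that to first order the band disappears from the rearrangement. On the same set we add a linear form in the data with rapidly varying coefficients. Its values are spread like a normal distribution, with a standard deviation proportional to the size of the band. If the band contains signal, the spread exceeds its wavelength and washes out the subtraction. Thus the sort removes the bands which consist of noise and keeps the others.

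To make this precise, let $\mathcal H=\{2^jh_p:j\ge0,\ 2^jh_p<h_q\}$ and, for $h\in\mathcal H$,
$$f=\hat\theta_{h_p},\qquad D_h=\hat\theta_h-\hat\theta_{2h},\qquad e_h^2=\int_{\mathbb R}\frac{D_h(x)^2}{1+x^2}dx.$$
As $e_h^2$ is a nonnegative quadratic form in $Y=(Y_k)$, there is a deterministic square matrix $Q_h$ with $e_h=|Q_hY|$. Put
$$F_h=\frac{s(h)}{\rho_q}+\frac{h^p}{\rho_p},\qquad\kappa_h=N^\eta F_h\frac{s(h)}h.$$
Let $\delta>0$ be a small constant, $\Lambda$ a large constant and $m=\lceil\delta\log N\rceil$. Fix a smooth $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi=1$ on $[1/2,1]$. Its Bernstein polynomial defines coefficients $c_l$ by
$$G(y)=\sum_{l=0}^m\varphi(l/m)\binom mly^l(1-y)^{m-l}=\sum_{l=1}^mc_ly^l.$$

Choose measurable functions $x(v),\xi(v),\iota(v)$ on $[0,1]$ which are independent under Lebesgue measure and have the following distributions. The function $x$ is uniform on $[0,1]$, and $\xi$ is standard normal in $\mathbb R^{2n+1}$. The label $\iota$ takes each value $(h,l)\in\mathcal H\times\{1,\dots,m\}$ with probability $\kappa_h$, and the value 0 otherwise. This is possible for large $n$, since $m\sum_h\kappa_h\to0$ by Lemma 4 below. The pilot is
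$$\hat g(v)=\begin{cases}f(x(v)),&\iota(v)=0,\\[1mm] f(x(v))-\dfrac{c_l}{\kappa_h}D_h(x(v))+\dfrac{\sqrt l\,h}{\Lambda s(h)}\,\xi(v)^TQ_hY,&\iota(v)=(h,l).\end{cases}\tag{8}$$
The functions $x,\xi,\iota$ are fixed in advance, so (8) is of the form (2) with deterministic weights.

**Theorem 3** *Let $p\ge2$ and let (6) hold. If $\delta$ is small enough and $\Lambda$ is large enough, depending on $\delta$, then the linear pilot (8) satisfies*
$$\limsup_{n\to\infty}\ \sup_{p\le\alpha\le q}\mathcal R_\alpha(\hat g^\uparrow)/\rho_\alpha<\infty.$$

For $\beta\le3p+1/2$ the bound in (6) equals $\Delta$. Together with Theorem 2 this gives the main result.

**Corollary 1** *Let $p\ge2$ and $0\le\beta\le3p+1/2$. Linear pilots whose rearrangements are adaptive on $[p,q]$ exist if $q-p<\Delta$, and do not exist if $q-p>\Delta$.*

**Remark 2** We do not decide the case $q-p=\Delta$. For $\beta>3p+1/2$, which requires $\beta>6.5$, our results only place the critical length between $(2p+2\beta+1)/(4\beta)$ and $\Delta$. Theorem 3 is proved for $L^1$-loss only.

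**Remark 3** The weights may be taken infinitely differentiable. Indeed, they can be approximated arbitrarily well in $L^1$ by smooth ones, and rearrangement is an $L^1$-contraction. The constant $\Lambda$ depends on $L$ and $\sigma$ and is very large. The example shows what the class (2) can achieve and is not proposed for data analysis.

## 5 Appendix

The symbol $\lesssim$ denotes an inequality for large $n$, up to a constant which does not depend on $n$, $h$, $\theta$ or the pilot. A quantity is *negligible* if it is $O(N^{-c})$ for every $c$. The letter $Z$ denotes a standard normal variable.

**Lemma 1** *Let $N^{-1/\gamma}\le h\le1$. Let $V_M$ be (5) with $\Phi_{\mathcal K}$ replaced by a fixed bounded function $M$ vanishing outside $[-1,1]$. Suppose that the regression function $u$ is supported in $[-1,2]$ and has a Lipschitz derivative. Then, uniformly in $x\in\mathbb R$,*
$$\Big|EV_M(x)-\frac1{2\pi}\int e^{-i\omega x}M(h\omega)\Phi_u(\omega)d\omega\Big|\lesssim s(h)\big(\|u\|_\infty+N^{-1}\|u''\|_\infty\big),$$
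$$\operatorname{Var}V_M(x)\lesssim s(h)^2,\qquad\|V_M-EV_M\|_{L^2(\mathbb R)}\lesssim h^{1/2}s(h)|\varepsilon|.$$

**Proof.** Poisson summation gives
$$\frac1N\sum_{k\in\mathbb Z}(Ku)(z_k)e^{i\omega z_k}=\sum_{l\in\mathbb Z}(\Phi_\Psi\Phi_u)(\omega+2\pi Nl).$$
For $|\omega|\le1/h\le N$ the terms with $l\ne0$ sum to $O(N^{-2}\|u''\|_\infty)$. By the tail condition in (4), the terms with $|k|>n$ contribute $O(\|u\|_\infty/N)$. Division by $\Phi_\Psi$ and integration multiply these errors by $O(h^{-\beta-1})$. Since $(Nh^{\beta+1})^{-1}\le s(h)$, the first bound follows.

Parseval's identity on $[-\pi N,\pi N]$ bounds the variance by $\sigma^2(2\pi N)^{-1}\int|M(h\omega)/\Phi_\Psi(\omega)|^2d\omega\lesssim s(h)^2$. It also gives $\int_{-\pi N}^{\pi N}|\hat Y-E\hat Y|^2=2\pi|\varepsilon|^2/N$, which implies the last bound. □

**Notation for the lower bounds.** Fix $p\le\alpha<\alpha'<q$ and put
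$$h=h_{\alpha'},\qquad A=h^p/\log^2N,\qquad T=h^\alpha/\log^2N\le A.$$
Let $\psi$ be smooth and compactly supported in $(0,1)$, with $\int\psi^2=1$ and vanishing moments of orders $0,\dots,\lceil\beta\rceil$. For $1\le j\le\lfloor1/h\rfloor$ let $x_j=(j-1)h$ and $u_j(x)=\psi((x-x_j)/h)$. For $a\in\{p,\alpha\}$ and large $n$,
$$\theta_0+\sum_jt_ju_j\in\Theta_a\quad\text{if }\max_j|t_j|\le2h^a/\log N.\tag{9}$$
By (4) and the vanishing moments, the squared $L^2(\mathbb R)$-norms of $Ku_j$ and $(Ku_j)'$ are $O(h^\gamma)$ and $O(h^{\gamma-2})$. The inequality $\sum_kF(z_k)^2\le N\int_{\mathbb R}F^2+2\int_{\mathbb R}|FF'|$ therefore shows that
$$\ell_j=\sigma^{-2}\sum_k(Ku_j)(z_k)\varepsilon_k\quad\text{satisfies}\quad\operatorname{Var}\ell_j\lesssim s(h)^{-2}.\tag{10}$$

Given an affine pilot, let $\mu(v)$ and $\nu(v)^2$ be the mean and the variance of $\hat g(v)$ under $\theta_0$, and let
$$b_j(v)=\sum_kw_k(v)(Ku_j)(z_k)=\operatorname{Cov}(\hat g(v),\ell_j),\qquad B^2=\sum_jb_j^2.$$
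Adding $tu_j$ to $\theta$ adds $tb_j$ to $\hat g$. In particular $b_j$ is integrable if the risk on $\Theta_\alpha$ is finite. Define
$$J(t)=\sum_j\int b_j\,E\,u_j\big(\mu+(\nu^2+t^2B^2)^{1/2}Z\big)\,dv.$$
This number measures the response of $\hat g^\uparrow$ to random bumps of amplitude $t$. Adaptivity forces it to move from 0 to 1.

**Lemma 2** *If $\delta>0$ is small enough, $\mathcal R_\alpha(\hat g^\uparrow)\le N^\delta\rho_\alpha$ and $\mathcal R_q(\hat g^\uparrow)\le N^\delta\rho_q$, then $J(T)\to1$ and $J(0)\to0$.*

**Proof.** Let $U_j(y)=\int_{-\infty}^yu_j$ and $S_j(g)=\int U_j(g)$. The $U_j$ have disjoint supports, so the functions $\sum_j\pm U_j$ are uniformly bounded and uniformly Lipschitz. Thus $W=\sum_j|S_j(\hat g)-S_j(\theta)|$ is bounded, and (3) gives $W\lesssim\|\hat g^\uparrow-\theta\|_1$ for increasing $\theta$.

Let $\theta=\theta_0+T\sum_j\zeta_ju_j$, where the $\zeta_j$ are independent standard normal variables, independent of the errors. Gaussian integration by parts yields
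$$\sum_jE\zeta_jS_j(\hat g)=TJ(T),\qquad\sum_jE\zeta_jS_j(\theta)=T\sum_j\int u_j(x)Eu_j(\theta(x))dx=T(1+o(1)),$$
where the last step uses $T/h\to0$. By (9), $\theta\in\Theta_\alpha$ if $\max|\zeta_j|\le\log N$. The complementary event makes a negligible contribution, because $W$ is bounded. The two sums therefore differ by at most $E[W\max|\zeta_j|]\lesssim N^\delta\rho_\alpha\log N$. This is $o(T)$ for small $\delta$, since $\alpha<\alpha'$.

Under $\theta=\theta_0$ the same identity gives $J(0)=\sum_jE\,\ell_j(S_j(\hat g)-S_j(\theta_0))$. Truncating $\max|\ell_j|$ at $s(h)^{-1}\log N$ and using (10), we obtain $|J(0)|\lesssim N^\delta\rho_q\,s(h)^{-1}\log N$. This tends to 0 for small $\delta$, since $s(h)=\rho_{\alpha'}$ and $\alpha'<q$. □

**Lemma 3** *Put $r_0^2=h^2+\nu^2$, $r^2=r_0^2+A^2B^2$ and $d^2=\sum_jb_j^2\exp\{-(\mu-x_j)^2/(2r^2)\}$. Then*
$$|J(T)-J(0)|\lesssim\int d\,(h/r_0)^{1/2}\min\{1,TB/h\}^2\,dv.$$

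**Proof.** Fix $v$. The derivative of $Eu_j(\mu+\sqrt yZ)$ in $y$ is $\frac12Eu_j''(\mu+\sqrt yZ)$. With $\varrho^2=h^2+y$ we have
$$|Eu_j''(\mu+\sqrt yZ)|\lesssim h\varrho^{-3}\exp\{-(\mu-x_j)^2/(3\varrho^2)\}.$$
For $y\ge h^2$ this follows by moving both derivatives onto the normal density. For $y<h^2$ the left side is $\lesssim h^{-2}P(|Z|\ge|\mu-x_j|/h-1)$, which suffices.

If $\nu^2\le y\le\nu^2+T^2B^2$, then $\varrho\le r$, and the Cauchy–Schwarz inequality gives
$$\sum_j|b_j|e^{-(\mu-x_j)^2/(3\varrho^2)}\le d\Big(\sum_je^{-(\mu-x_j)^2/(6\varrho^2)}\Big)^{1/2}\lesssim d\,(\varrho/h)^{1/2}.$$
It remains to note that the integral of $\varrho^{-5/2}$ over this range of $y$ is $\lesssim r_0^{-1/2}\min\{1,T^2B^2/r_0^2\}$, and that $r_0\ge h$. □

**Proof of Theorem 1.** Take $\alpha=p$, $\alpha'=(p+q)/2$ and $\delta$ small. Suppose that both ratios are below $N^\delta$ along a subsequence.

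(a) Let $J=\sum_j\int b_ju_j$. Take $\theta=\theta_0+Tu$, where $u=\sum_j\pm u_j$ has independent random signs. Then $E\int u(\hat g-\theta)=T(J-h\lfloor1/h\rfloor)$. The left side is $O(N^\delta\rho_p)=o(T)$, so $J\to1$. On the other hand, $J=\sum_j\operatorname{Cov}(\int u_j\hat g,\ell_j)$. The standard deviation of a normal variable is at most $\sqrt{\pi/2}$ times its first absolute moment. Hence, under $\theta_0$,
$$|J|\lesssim s(h)^{-1}\sum_jE\Big|\int u_j(\hat g-\theta_0)\Big|\lesssim N^\delta\rho_q/s(h)\to0,$$
which is a contradiction.

(b) Apply Lemma 1, at the bandwidth of the pilot, to $u=\sum_j\pm u_j$. Since $\mathcal K$ is integrable and $\|u''\|_\infty\lesssim h^{-2}\le N$, we obtain $\sum_j|b_j(v)|\lesssim1$ for all $v$. Smoothing the rearrangement does not affect this bound. Thus $d\le B\lesssim1$, and Lemma 3 gives $|J(T)-J(0)|\lesssim T^2/h^2\to0$. This contradicts Lemma 2. □

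**Proof of Theorem 2.** Since $\Delta<1$, we may decrease $q$ and assume $q\le p+1$. Then $(2p-1)(2p+\gamma)\ge p(2q+\gamma)$, and so
$$A^2/h\le h_q^{2p-1}\le\rho_p.\tag{11}$$
The numbers $\alpha$, $\alpha'$ and $\delta$ are chosen at the end. Suppose that $\mathcal R_a(\hat g^\uparrow)\le N^\delta\rho_a$ for $a=p,\alpha,q$ along a subsequence. We derive two consequences of the bound for $a=p$.

*Step 1: the total displacement of the pilot.* We claim that
$$I_1:=\int\min\{A^2B^2,AB\}\,dv\lesssim N^\delta\rho_p.\tag{12}$$
For $\chi(y)=(1+y^2)^{1/2}$ and all real $g,y$ we have
$$\min\{y^2,|y|\}\lesssim\chi(g+y)+\chi(g-y)-2\chi(g)+(|g|-1)_+.$$
For $|g|\le2$ this holds because $\chi$ is convex and $\chi''$ is bounded away from zero on $[-3,3]$. For $|g|>2$ use $\chi(g+y)+\chi(g-y)\ge2|y|$ and $\chi(g)\le3(|g|-1)$.

Insert for $g$ the value $\hat g(v)$ under $\theta_0$, and take $y=A\sum_j\pm b_j(v)$ with fixed signs. Let $u=A\sum_j\pm u_j$ with the same signs. Then $g+y$ and $g-y$ are the pilots under $\theta_0+u$ and $\theta_0-u$, which belong to $\Theta_p$. Integrate, take expectations and apply (3) to each of the four terms. Since $(|\theta_0|-1)_+=0$ on $[0,1]$ and $\chi''\le1$, we get
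$$\int\min\{y^2,|y|\}\,dv\lesssim N^\delta\rho_p+A^2.$$
For random signs, the Paley–Zygmund inequality gives $P(|y|\ge AB/2)\ge3/16$. Averaging over the signs and using (11) proves (12).

*Step 2: the displacement caused by nearby bumps.* We claim that
$$I_2:=A^2\int\frac{d^2}r\,dv\lesssim N^\delta\rho_p\log^2N.\tag{13}$$
For $\omega\ne0$ define
$$\Xi(\omega)=A^2\int\sum_jb_j^2\exp\Big\{i\omega(\mu-x_j)-\frac{\omega^2}2(\nu^2+A^2B^2)\Big\}dv.$$
The integrand, including the factor $A^2$, is bounded by $A^2B^2e^{-\omega^2A^2B^2/2}$. This bound is at most $\omega^{-2}$, and its integral over $|\omega|\le1$ is $\lesssim\min\{A^2B^2,AB\}$. Fubini's theorem and Fourier inversion of the normal density thus give
$$I_2=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Xi(\omega)e^{-\omega^2h^2/2}d\omega\lesssim I_1+\int_{|\omega|\ge1}|\Xi(\omega)|e^{-\omega^2h^2/2}d\omega.\tag{14}$$

Fix $|\omega|\ge1$ and numbers $\lambda_j\in[-1,1]$. The function
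$$\Gamma(z)=\int\exp\Big\{i\omega\mu-\frac{\omega^2}2\Big(\nu^2+A^2\sum_j(1+z\lambda_j)b_j^2\Big)\Big\}dv-\int e^{i\omega x}dx$$
is analytic and bounded by 2 in the unit disc. For real $z\in[-1/2,1/2]$ its first term equals $E\int e^{i\omega\hat g}$ under the random regression function
$$\theta=\theta_0+A\sum_j(1+z\lambda_j)^{1/2}\zeta_ju_j.$$
By (9), $\theta\in\Theta_p$ except with negligible probability. Moreover $Ee^{i\omega\theta(x)}=e^{i\omega x}+O(\omega^2A^2)$. Applying (3) to the sine and the cosine, we find
$$\sup_{-1/2\le z\le1/2}|\Gamma(z)|\lesssim|\omega|N^\delta\rho_p+\omega^2A^2.$$

The Taylor polynomial $P$ of $\Gamma$ of degree $k=\lceil2\log N\rceil$ differs from $\Gamma$ by at most $2/N$ on $[-1/2,1/2]$. Bernstein's inequality $|P'(0)|\le2k\max_{[-1/2,1/2]}|P|$ (DeVore and Lorentz, 1993, Chapter 4) then shows that
$$|\Gamma'(0)|\lesssim(|\omega|N^\delta\rho_p+\omega^2A^2)\log N.$$
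Let $\Gamma_1$ and $\Gamma_2$ correspond to $\lambda_j=\cos\omega x_j$ and $\lambda_j=\sin\omega x_j$. Then $\Gamma_1'(0)-i\Gamma_2'(0)=-\omega^2\Xi(\omega)/2$, so that
$$|\Xi(\omega)|\lesssim(N^\delta\rho_p/|\omega|+A^2)\log N.$$
Inserting this into (14) and using (11) and (12) proves (13).

*Step 3: conclusion.* We have $hr/r_0\le h+AB$. Distinguishing the cases $AB\ge1$ and $AB<1$ and using $T\le A$, we also have
$$(h+AB)\min\{1,TB/h\}^2\le2\Big(1+\frac T{Ah}\Big)\min\{A^2B^2,AB\}.$$
Lemmas 2 and 3 and the Cauchy–Schwarz inequality now yield
$$1\lesssim|J(T)-J(0)|^2\lesssim\frac{I_2}{A^2}\Big(1+\frac T{Ah}\Big)I_1\lesssim N^{2\delta}\log^2N\,\Big(\frac{\rho_p^2}{A^2}+\frac{T\rho_p^2}{hA^3}\Big).$$
Up to logarithms, the two terms in the last bracket are powers of $N$. As $\alpha,\alpha'\to q$, their exponents tend to
$$\frac{2p}{2q+\gamma}-\frac{2p}{2p+\gamma}\qquad\text{and}\qquad\frac{3p+1-q}{2q+\gamma}-\frac{2p}{2p+\gamma}=\frac{(6p+\gamma)(\Delta-(q-p))}{(2q+\gamma)(2p+\gamma)}.$$
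Both limits are negative. Choosing $\alpha<\alpha'$ close to $q$, and then $\delta$ small, we arrive at a contradiction. □

**Preparations for Theorem 3.** From now on we use the notation of section 4 and assume (6). In particular $q<p+1$. All bounds are uniform in $\alpha\in[p,q]$, and we write $\bar e_h=s(h)+h^\alpha$.

**Lemma 4** *For $h_p\le h\le h_q$,*
$$\bar e_h\le F_h\rho_\alpha,\qquad\frac{hF_h\bar e_h^2}{s(h)}\lesssim N^{-2\eta}\rho_\alpha,\qquad h^{1/2}\bar e_h\lesssim N^{-\eta}\rho_\alpha,\qquad\kappa_h\lesssim N^{-\eta}.$$

**Proof.** Write $s=s(h)$, so that $\rho_q\le s\le\rho_p\le h^p$. The quantity $X_1=hs^2/\rho_q^2$ is largest at $h=h_p$, and $X_2=h^{1+3p}/(s\rho_p^2)$ is largest at $h=h_q$. By (7) both are at most $N^{-2\eta}$.

The derivative of $\log(h^\alpha/\rho_\alpha)$ in $\alpha$ is $\log h+\gamma(2\alpha+\gamma)^{-2}\log N$. It is negative, because $h\le h_q$ and $(2\alpha+\gamma)^2>\gamma(2q+\gamma)$. Hence $h^\alpha/\rho_\alpha\le h^p/\rho_p$. This gives the first bound, and also $\bar e_h^2/\rho_\alpha\lesssim s^2/\rho_q+h^{2p}/\rho_p$. Therefore
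$$\frac{hF_h\bar e_h^2}{s\rho_\alpha}\lesssim X_1+X_2+\frac{h^{1+p}s}{\rho_p\rho_q}+\frac{h^{1+2p}}{\rho_p\rho_q}.$$
Each of the last two terms is at most $h_q^{1+2p}/(\rho_p\rho_q)$, which is at most the value of $X_2$ at $h_q$. This proves the second bound. The third follows from the first and $hF_h^2\le2(X_1+X_2)$. Finally,
$$F_hs/h\le X_1\rho_q/h^2+h^{p-1}\le X_1+h\le2X_1.\qquad\square$$

Let $|||M|||$ denote the maximum of $|M|,\dots,|M'''|$ on $\{1/8\le|\omega|\le2\}$.

**Lemma 5** *Let $D_h^\sharp(x)=h^{-1}\int_{\mathbb R}(1+|y|/h)^{-3}|D_h(x-y)|dy$. Then $\|D_h^\sharp\|_2\lesssim e_h$, and for all $x\in\mathbb R$*
$$D_h^\sharp(x)\lesssim h^{-1/2}(1+|x|)e_h,\qquad\Big|\int e^{-i\omega x}M(h\omega)\Phi_{D_h}(\omega)d\omega\Big|\lesssim|||M|||\,D_h^\sharp(x).$$
*In particular $|D_h|+h|D_h'|+h^{-1}|P_h|\lesssim D_h^\sharp$ for a suitable primitive $P_h$ of $D_h$.*

**Proof.** The first bound follows from Minkowski's inequality and $\|D_h(\cdot-y)\|_2\lesssim(1+|y|)e_h$. The second follows from the Cauchy–Schwarz inequality. For the third, note that $\Phi_{D_h}$ is supported in $\{1/4\le|h\omega|\le1\}$. We may therefore multiply $M$ by a fixed smooth cutoff supported in $\{1/8\le|\omega|\le2\}$. Three integrations by parts bound the inverse Fourier transform of the product by a multiple of $|||M|||(1+|y|)^{-3}$. The last assertion corresponds to $M(\omega)=1$, $-i\omega$ and $i/\omega$. □

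**Lemma 6** *Let $G_t(\omega)=G(e^{-t^2\omega^2/2})$. With constants independent of $m$,*
$$\sum_l|c_l|\le3^m,\qquad|||G_t|||\lesssim1/t\quad(t>0),\qquad|||1-G_t|||\lesssim(9t)^m\quad(0\le t\le1/4).$$

**Proof.** The coefficients satisfy $\sum|c_l|\le\sum_l\binom ml2^{m-l}=3^m$. Bernstein polynomials satisfy $|G^{(j)}|\le\sup|\varphi^{(j)}|$ on $[0,1]$ (DeVore and Lorentz, 1993, Chapter 10). Together with $G(0)=0$ this gives $|||G_t|||\lesssim(1+t)^6e^{-t^2/128}\lesssim1/t$.

Only indices $l<m/2$ occur in the Bernstein representation of $1-G$. Hence $|1-G(y)|\le(8|1-y|)^{m/2}$ for complex $y$ with $|1-y|\le1$. For complex $|\omega|\le3$ and $t\le1/4$ we have $|1-e^{-t^2\omega^2/2}|\le9t^2$, and so $|1-G_t(\omega)|\le(9t)^m$. Cauchy's estimates complete the proof. □

**Lemma 7** *Let $f\in C^2[0,1]$ satisfy $1/4\le f'\le L+1$ and $|f''|\le H$, where $H\ge1$. Let $\chi$ be smooth and 1-Lipschitz, $\chi_\tau(y)=E\chi(y+\tau Z)$ for $\tau>0$, and $u\in C^1(\mathbb R)$. Then*

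(i) $\big|\int\{\chi(f+u)-\chi(f)-\chi'(f)u\}\big|\lesssim H\|u\|_2(\|u\|_2+\|u'\|_2)$;

(ii) $\big|\int\{\chi_\tau(f+u)-\chi(f)-\chi_\tau'(f)u\}\big|\lesssim H\tau^2+\|u\|_2^2/\tau$;

(iii) *if $P'=u$, then* $\big|\int\chi_\tau'(f)u\big|\lesssim|P(0)|+|P(1)|+\|P\|_2/\tau$;

(iv) *if $\tau\le1$ and $|u(x)|+h|u'(x)|\le U(1+|x|)$ on $\mathbb R$, then*
$$\Big|\int\chi_\tau'(f)u-\int\chi'(f(x))\,Eu\Big(x+\frac{\tau Z}{f'(x)}\Big)dx\Big|\lesssim HU(\tau+\tau^2/h).$$

**Proof.** (i) Let $R(x)=\int_0^{u(x)}\{\chi(f(x)+t)-\chi(f(x))\}dt$, so that $|R|\le u^2/2$. The integrand in (i) equals
$$\big[R'-\{\chi(f+u)-\chi(f)\}u'\big]/f'.$$
Integration by parts bounds its integral by a multiple of $H\sup_{[0,1]}u^2+\|u\|_2\|u'\|_2$. Now use $\sup_{[0,1]}u^2\le\|u\|_2^2+2\|u\|_2\|u'\|_2$.

(ii) Apply (i) to the constant function $\tau Z$ and take expectations. This gives $|\int\{\chi_\tau(f)-\chi(f)\}|\lesssim H\tau^2$. The rest is Taylor's formula with $|\chi_\tau''|\le1/\tau$.

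(iii) Integrate by parts and use $|\chi_\tau''|\le1/\tau$ again.

(iv) For fixed $y$, the equation $f(\tilde x)=f(x)+y$ defines a bijection $x\mapsto\tilde x$ between two subintervals of $[0,1]$, possibly empty. Their complements have length at most $4|y|$. Moreover
$$\tilde x=x+y/f'(x)+O(Hy^2),\qquad d\tilde x/dx=1+O(H|y|).$$
This substitution shows that $\int\chi'(f(\tilde x)-y)u(\tilde x)d\tilde x$ and $\int\chi'(f(x))u(x+y/f'(x))dx$ differ by $O(HU(1+|y|)(|y|+y^2/h))$. Put $y=\tau Z$ and take expectations. □

**Proof of Theorem 3.** Let $\theta\in\Theta_\alpha$, and let $h_*$ be the smallest number $2^jh_p$, $j\ge0$, with $h_*\ge h_\alpha$. Then
$$\hat\theta_{h_*}=f-\sum_{h\in\mathcal H,\ h<h_\alpha}D_h.$$
All moments of $\mathcal K$ of positive order vanish, so Lemma 1 gives $E\|\hat\theta_{h_*}-\theta\|_1\lesssim\rho_\alpha$ and $Ee_h^2\lesssim\bar e_h^2$. We compare the distribution of the values of $\hat g$ with that of $\hat\theta_{h_*}$. In factors $N^{O(\delta)}$ below, the constant in the exponent depends only on $p,q,\beta$. These factors absorb $m$, $|\mathcal H|$ and $\sum|c_l|\lesssim N^{2\delta}$.

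*Step 1: an event of high probability.* Let $\Omega$ be the event that
$$1/4\le f'\le L+1\ \text{ and }\ |f''|\le N^\delta\ \text{ on }[0,1],\qquad e_h\le C_0\bar e_h\ \text{ for all }h\in\mathcal H.$$
We show that $P(\Omega^c)$ is negligible, for a constant $C_0$ which does not depend on $\delta$ or $\Lambda$.

By Lemma 1, $e_h$ is a Lipschitz function of $\varepsilon$ with constant $O(h^{1/2}s(h))$. Gaussian concentration gives $P(e_h>Ee_h+s(h))\le e^{-c/h}$ for some $c>0$. Lemma 1 also shows that $Ef'-\theta'=O(h_p)$ and $Ef''=O(1)$, and that $V_j=f^{(j)}-Ef^{(j)}$ has standard deviation $O(h_p^{p-j})$ for $j=1,2,3$. For every fixed integer $k\ge1$ and $j=1,2$,
$$E\sup_{[0,1]}V_j^{2k}\le E\int\big(V_j^{2k}+2k|V_j|^{2k-1}|V_{j+1}|\big)=O\big(h_p^{2k(p-j)-1}\big).$$
Since $p\ge2$, Markov's inequality with large $k$ proves the claim.

The second moment of $\|\hat g\|_1$ is bounded by a power of $N$. Hence $\Omega^c$ makes a negligible contribution to the risk. By (3) it suffices to prove that on $\Omega$, uniformly over smooth 1-Lipschitz $\chi$,
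$$\Big|\int\chi(\hat g)-\int\chi(\hat\theta_{h_*})\Big|\lesssim\rho_\alpha.\tag{15}$$
From now on the data are fixed in $\Omega$, and expectations refer to $Z$ only. We take $\Lambda\ge72C_0e^{1/\delta}$. Bands with $e_h=0$ contribute nothing and are omitted.

*Step 2: linearization.* Put $\tau_h=he_h/(\Lambda s(h))$. Under Lebesgue measure, $\xi(v)^TQ_hY$ has the distribution $\mathcal N(0,e_h^2)$. Hence (8) gives
$$\int\chi(\hat g)=\int\chi(f)+\sum_{h\in\mathcal H}\sum_{l=1}^m\kappa_h\int\Big\{\chi_{\sqrt l\tau_h}\Big(f-\frac{c_l}{\kappa_h}D_h\Big)-\chi(f)\Big\}.$$
Apply Lemma 7(ii) to each term. The total error for the band $h$ is at most a multiple of
$$N^{O(\delta)}\Big(\kappa_h\tau_h^2+\frac{e_h^2}{\kappa_h\tau_h}\Big)\lesssim N^{O(\delta)}\Big(N^\eta\frac{hF_h\bar e_h^2}{s(h)}+N^{-\eta}\frac{\bar e_h}{F_h}\Big)\lesssim N^{O(\delta)-\eta}\rho_\alpha,$$
by Lemma 4. For small $\delta$ it follows that
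$$\int\chi(\hat g)=\int\chi(f)-\sum_{h\in\mathcal H}L_h+o(\rho_\alpha),\qquad L_h=\sum_{l=1}^mc_l\int\chi'_{\sqrt l\tau_h}(f)D_h.\tag{16}$$

*Step 3: the bands with $h\ge N^{6\delta}h_\alpha$.* Lemmas 5 and 7(iii) give
$$|L_h|\lesssim N^{2\delta}\big(h^{1/2}e_h+he_h/\tau_h\big)\lesssim N^{2\delta}\big(N^{-\eta}\rho_\alpha+s(h)\big).$$
Over these bands, $s(h)$ forms a geometric sequence with sum $O(N^{-3\delta}\rho_\alpha)$. Their total contribution to (16) is therefore $o(\rho_\alpha)$.

*Step 4: the bands with $h<N^{6\delta}h_\alpha$.* Here $h^\alpha/s(h)=(h/h_\alpha)^{\alpha+\gamma/2}\le N^{O(\delta)}$. Thus $\sqrt m\,\tau_h\lesssim hN^{O(\delta)}$, which tends to 0 for small $\delta$. By Lemma 5 we may apply Lemma 7(iv) with $U\lesssim h^{-1/2}e_h$. Using the third bound of Lemma 4, we obtain
$$L_h=\int\chi'(f)\tilde D_h+O\big(N^{O(\delta)-\eta}\rho_\alpha\big),$$
where
$$\tilde D_h(x)=\sum_lc_l\,ED_h\Big(x+\frac{\sqrt l\tau_hZ}{f'(x)}\Big)=\frac1{2\pi}\int e^{-i\omega x}G_{t(x)}(h\omega)\Phi_{D_h}(\omega)d\omega,\qquad t(x)=\frac{e_h}{\Lambda s(h)f'(x)}.$$

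If $h\ge h_\alpha$, Lemmas 5 and 6 give $|\tilde D_h(x)|\lesssim D_h^\sharp(x)/t(x)$, and hence $\|\tilde D_h\|_2\lesssim s(h)$. The sum over these bands is $O(s(h_\alpha))=O(\rho_\alpha)$.

If $h<h_\alpha$, then $e_h\le2C_0s(h)$, so that $9t(x)\le72C_0/\Lambda\le e^{-1/\delta}$. Since $m\ge\delta\log N$, Lemmas 5 and 6 give $\|\tilde D_h-D_h\|_2\lesssim e_h/N$.

Altogether (16) becomes
$$\int\chi(\hat g)=\int\chi(f)+\int\chi'(f)u+O(\rho_\alpha),\qquad u=-\sum_{h<h_\alpha}D_h=\hat\theta_{h_*}-f.$$

*Step 5: conclusion.* On $\Omega$, Lemma 5 gives $\|u\|_2\lesssim\rho_p$ and $\|u'\|_2\lesssim\rho_p/h_p$. By Lemma 7(i), the sum $\int\chi(f)+\int\chi'(f)u$ differs from $\int\chi(\hat\theta_{h_*})$ by at most a multiple of
$$N^\delta\rho_p^2/h_p\le N^\delta h_p^{1/2}\rho_p\lesssim N^{\delta-\eta}\rho_\alpha.$$
Here we used $p\ge2$ and the third bound of Lemma 4 at $h=h_p$. This proves (15) and the theorem. □
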